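# Is the Speedup of Local SGD on Quadratics Free?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With intermittent communication, linear update algorithms such as accelerated local SGD parallelize perfectly on quadratics. Other members of the same family are nearly optimal on general smooth convex objectives. We ask whether one algorithm can do both, and determine the trade-off up to universal constants. (1) For each target error on quadratics, we give a linear algorithm that meets the target and has an explicit guarantee on all convex objectives. (2) We show that an algorithm that may use projections faces no trade-off. (3) We prove that no linear algorithm improves on (1). In particular, when communication is rare, a linear algorithm that beats a single machine by a factor $S$ on quadratics loses to it by a factor $\Omega(S)$ on some convex objective.

## 1 Introduction

Suppose $M$ machines minimize a smooth convex objective over $R$ rounds of communication, each computing $K$ stochastic gradients per round. Woodworth et al. [1] found that the value of local computation depends sharply on whether the objective is quadratic. They introduced *linear update algorithms*, whose iterates are fixed linear functions of earlier iterates and gradients. On quadratics, running such an algorithm locally and averaging occasionally earns the same guarantee as communicating after every step. On general convex objectives, local SGD can be worse than minibatch SGD.

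The minimax error on general convex objectives is now known up to logarithmic factors, and it too is attained by a linear update algorithm [2]. The family therefore seems adequate for both classes. But the two results use different algorithms, and even the two guarantees for local SGD in [1] use different stepsizes.

A user who hopes that the objective behaves like a quadratic would like the speedup when the hope is justified, and the usual guarantee when it is not. Can one linear update algorithm provide this? If not, what does the speedup on quadratics cost? These questions give a precise form to the request at the end of [1] for a method with the advantages of both local and minibatch SGD.

### Our contributions

In Section 3 we give a **linear algorithm with a tunable pair of guarantees**, one for quadratics and one for all convex objectives. In Section 4 we show that **with projections, one algorithm attains both of the rates of [1] and [2]**.

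In Section 5 we prove that **the trade-off of Section 3 is optimal among all linear algorithms**, with no logarithmic gap. The lower bound allows arbitrary stepsizes, momentum, control variates and fixed preconditioners. It has two consequences.

- When communication is rare, the optimal error $\sigma B/\sqrt{MKR}$ on quadratics forces error $\Omega(\sigma B\sqrt{M/(KR)})$ on general convex objectives. **This error grows with the number of machines.**
- With unit problem parameters and $M=KR$, a linear algorithm can match local SGD on quadratics and minibatch SGD in general **only up to the threshold $K=R^{3/2}$**.

## 2 Preliminaries

We minimize $F(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$ over $\mathbb R^d$, starting from zero. Fix $H,B,\sigma>0$. As in [1], the class $\mathcal F$ consists of the pairs $(f,\mathcal D)$ such that:

- $F$ is convex and $H$-smooth, and has a minimizer with $\|x^*\|\le B$;
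- at every $x$, $\nabla f(x;z)$ is unbiased for $\nabla F(x)$ and has variance at most $\sigma^2$.

Let $\mathcal Q\subset\mathcal F$ be the instances with quadratic $F$. We write $\mathrm{err}_{\mathcal Q}(\mathsf A)$ and $\mathrm{err}_{\mathcal F}(\mathsf A)$ for the supremum of $\mathbb EF(\hat x)-F^*$ over each class, where $\hat x$ is the output of algorithm $\mathsf A$. We set $T=KR$ and $N=MKR$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

For two of the $N$ oracle calls, write $i\prec j$ if $i$ belongs to an earlier round than $j$, or precedes $j$ on the same machine.

**Definition 1 (Linear algorithm).** An algorithm is *linear* if there are fixed matrices $L_{ji}$ and $L_i$ such that its queries and output are
$$x_j=\sum_{i\prec j}L_{ji}\,g_i,\qquad \hat x=\sum_i L_i\,g_i,\qquad\text{where } g_i=\nabla f(x_i;z_i).$$
The matrices may depend on $H,B,\sigma,M,K,R,d$. The algorithm is *scalar* if they are all multiples of the identity.

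This includes the local version of every linear update algorithm of [1]. It covers minibatch SGD, FedAc [5], local SGD with an outer stepsize and outer momentum [6], and SCAFFOLD with full participation [7], under every tuning. It excludes clipping, projection and data-dependent stepsizes.

Our results involve the rates
$$\epsilon_{\mathrm Q}=\frac{HB^2}{T^2}+\frac{\sigma B}{\sqrt N},\qquad \epsilon_{\mathrm{MB}}=\frac{HB^2}{R^2},\qquad \epsilon_{\mathrm{SM}}=\frac{\sigma B}{\sqrt T},\qquad \epsilon_0=\min\{\epsilon_{\mathrm{MB}},\epsilon_{\mathrm{SM}}\}.$$
The local version of the accelerated method AC-SA [4] has error $O(\epsilon_{\mathrm Q})$ on $\mathcal Q$ [1]. The better of minibatch and single-machine AC-SA has error $O(\epsilon_{\mathrm Q}+\epsilon_0)$ on $\mathcal F$ [2]. In the nontrivial range $\epsilon_{\mathrm Q}\lesssim HB^2$, the first rate is optimal and the second is optimal up to a factor $\log^2M$. Our question arises when $\epsilon_{\mathrm Q}\ll\epsilon_0$.

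For a target $0<\epsilon\le\epsilon_0$, let $G=\epsilon_0/\epsilon$ be the gain sought on quadratics, and define
$$\Phi(\epsilon)=\min\left\{\frac{\epsilon_{\mathrm{MB}}^3}{\epsilon^2},\ \frac{\epsilon_{\mathrm{MB}}\,\epsilon_{\mathrm{SM}}}{\epsilon},\ \frac{\epsilon_{\mathrm{SM}}^2}{\epsilon}\right\}.$$
Checking the cases $\epsilon_0=\epsilon_{\mathrm{MB}}$ and $\epsilon_0=\epsilon_{\mathrm{SM}}$ gives
$$\Phi(\epsilon)=\min\{G^2\epsilon_{\mathrm{MB}},\,G\epsilon_{\mathrm{SM}}\}=\min\{G^2\epsilon_0,\,G\epsilon_{\mathrm{SM}}\}.\tag{1}$$
Thus $\Phi(\epsilon)$ is the rate $\epsilon_0$ with the radius $B$ inflated to $GB$.

| Method | Error on $\mathcal Q$ | Error on $\mathcal F$ |
|---|---|---|
| Minibatch or single-machine AC-SA [2] | $\epsilon_0$ | $\epsilon_0$ |
| Local AC-SA [1] tuned for $\epsilon$ (see Lemma 1) | $\epsilon$ | $\epsilon_{\mathrm{SM}}^2/\epsilon$ |
| Our linear algorithm (Section 3) | $\epsilon$ | $\Phi(\epsilon)$ |
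| Our projected algorithm (Section 4) | $\epsilon_{\mathrm Q}$ | $\epsilon_0$ |
| Every linear algorithm (Section 5) | if at most $\epsilon$ | then at least $\Phi(\epsilon)$ |

*Table 1: Guarantees under a single tuning, for $\epsilon_{\mathrm Q}\le\epsilon\le\epsilon_0/1024$, with constants omitted.*

**Existing analyses.** The lower bound of [1] for constant-stepsize local SGD was made tight by Glasgow et al. [3]. That bound concerns one algorithm. The bound of [2] concerns all algorithms, and so cannot exceed $O(\epsilon_{\mathrm Q}+\epsilon_0)$. Novoselov et al. [8] obtain minimax rates for quadratic and general objectives under interpolation, again with a different algorithm for each class. We know of no earlier lower bound in this model that couples the two classes.

In serial optimization, the heavy-ball method tuned for quadratics can fail on other convex functions [9, 10]. That failure is specific to the method, since Nesterov's method has fixed coefficients and is order-optimal on both classes. Arjevani and Shamir [11] prove lower bounds for general fixed-coefficient methods, one class at a time. The conflict we find holds for the entire linear family.

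## 3 Good News: A Tunable Linear Algorithm

Our building block is AC-SA [4], parameterized by its total stepsize $W$. For $n$ steps, let $w_t=2Wt/(n(n+1))$ and $W_t=\sum_{s\le t}w_s$. Starting from $y_0=q_0=x_0$, iterate
$$x_t=\frac{W_{t-1}y_{t-1}+w_tq_{t-1}}{W_t},\qquad q_t=q_{t-1}-w_tg_t,\qquad y_t=\frac{W_{t-1}y_{t-1}+w_tq_t}{W_t},\tag{2}$$
where $g_t$ is a stochastic gradient at $x_t$. A *run* lasts $\lfloor R/3\rfloor$ rounds and uses one of two modes.

- In *minibatch mode*, it takes one step per round with a batch of size $MK$.
- In *local mode*, each machine takes $K$ steps per round, and $(y,q)$ is averaged after each round.

Bars denote averages over machines. The output of a run is $\bar y_n$. Given a target $\epsilon$, our algorithm makes three runs.

1. **Find a small average gradient.** Run on $F$ from $0$ with $W=B^2/(100\epsilon_0)$. Use minibatch mode if $\epsilon_{\mathrm{MB}}\le\epsilon_{\mathrm{SM}}$ and local mode otherwise. Keep
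$$x^{(1)}=\frac1W\sum_tw_t\bar x_t,\qquad \hat g=\frac1W\sum_tw_t\bar g_t.$$
2. **Amplify, solve locally, and shrink.** Let $\Lambda=\epsilon_{\mathrm{SM}}/\epsilon_0\ge1$. Run in local mode on $F+(\Lambda-1)\langle\hat g,\cdot\rangle$ from $x^{(1)}$ with $W=B^2/(100\epsilon)$. Call the output $y$, and set $x^{(2)}=x^{(1)}+(y-x^{(1)})/\Lambda$.
3. **Repair.** Run on $F$ from $x^{(2)}$ and return the output. If $G^2\epsilon_{\mathrm{MB}}\le G\epsilon_{\mathrm{SM}}$, use minibatch mode with $W=B^2/(100\epsilon_{\mathrm{MB}})$. Otherwise use local mode with $W=GB^2/(100\epsilon_{\mathrm{SM}})$.

All machines follow the same scalar linear recursion and store a constant number of vectors. Communication only averages those vectors.

**Theorem 1.** *Let $R\ge3$ and $\epsilon_{\mathrm Q}\le\epsilon\le\epsilon_0$. In every dimension, this linear algorithm satisfies*
$$\mathrm{err}_{\mathcal Q}\lesssim\epsilon\qquad\text{and}\qquad \mathrm{err}_{\mathcal F}\lesssim\Phi(\epsilon).$$

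The proof is in Appendix A. The vector $\hat g$ has size $O(\epsilon_0/B)$ on every instance. On a quadratic it also estimates $\nabla F(x^{(1)})$, so the second run solves a copy of the original problem magnified by $\Lambda$.

On other objectives, noise can carry the second run a distance $\Lambda GB$. Shrinking reduces this to $GB$, and the third run pays the usual rate for that radius.

Linear corrections to local objectives appear in DANE [12] and SCAFFOLD [7], and locally solved Newton steps appear in [13]. Averaged gradients are a familiar residual in accelerated methods [14]. Here the correction serves to magnify the problem relative to the noise.

## 4 More Good News: Projections Remove the Conflict

The only harm done by the second run is that it may end far from the origin. A constraint prevents this.

**Theorem 2.** *For $R\ge3$, there is an algorithm whose only nonlinear operation is projection onto a ball, and which satisfies*
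$$\mathrm{err}_{\mathcal Q}\lesssim\epsilon_{\mathrm Q}\qquad\text{and}\qquad\mathrm{err}_{\mathcal F}\lesssim\epsilon_{\mathrm Q}+\epsilon_0.$$

Projections do not commute with averaging, so the argument of [1] for quadratics no longer applies. In Appendix B we instead magnify the problem by $\sqrt M$. After that, one machine can solve it to the required accuracy.

## 5 Bad News: No Linear Algorithm Does Better

Our hard instance has $R$ blocks $(u_i,v_i)\in\mathbb R\times\mathbb R^D$, and we set $u_{R+1}=0$. It is
$$F(x)=\frac\lambda2\|x\|^2+F_0(x),\qquad F_0(x)=-\gamma u_1+\sum_{i=1}^R\psi(u_i-u_{i+1},v_i),\tag{3}$$
where each link is
$$\psi(s,v)=\max_{|\alpha|+\|\beta\|\le\kappa}\left\{\alpha s+\langle\beta,v\rangle-\frac{\alpha^2+|\alpha|\|\beta\|+\|\beta\|^2}{h}\right\}.\tag{4}$$
The positive parameters $\lambda,\gamma,h,\kappa$ are chosen in Appendix C. Noise enters only the $v$ coordinates.

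**Theorem 3.** *Let $d\ge12N^7$ and $0<\epsilon\le\epsilon_0/1024$. If a linear algorithm has error at most $\epsilon$ on every noiseless instance in $\mathcal Q$, then*
$$\mathrm{err}_{\mathcal F}\ge2^{-24}\,\Phi(\epsilon).$$
*If $\epsilon_0$ and $\Phi$ are computed with $\sigma/\sqrt R$ in place of $\sigma$, the same statement holds with a hard instance of the form $f(x;z)=F(x)+\langle z,x\rangle$.*

The proof rests on a conservation law. The link $\psi$ penalizes large $|s|$, but its derivative in $s$ vanishes when $\|v\|\ge2|s|$. During round $r$, any combination of gradients that moves $u_r$ also picks up enough noise in $v_r$ to switch off link $r$. The last link is therefore never felt.

The forces from the other links cancel in the sum $\sum_iu_i$. By linearity, this sum evolves exactly as it would on a noiseless quadratic with curvature $\lambda$ and minimizer $\gamma/\lambda$. The guarantee on quadratics forces it at least halfway there, which overshoots the true minimizer by a factor of order $G$.

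The chain is modeled on Nesterov's [15], and placing noise at its frontier follows [16] and [2]. Norm terms that hide unexplored coordinates are used in lower bounds for parallel nonsmooth optimization [17]. Those arguments show that an algorithm cannot move far enough. Ours shows that it must move too far, which is how the bound can exceed the minimax rate.

Theorems 1 and 3 answer our question. There is a universal $C$ such that, for $R\ge3$, $d\ge12N^7$ and $C\epsilon_{\mathrm Q}\le\epsilon\le\epsilon_0/1024$,
$$\inf\{\mathrm{err}_{\mathcal F}(\mathsf A):\ \mathsf A\text{ linear},\ \mathrm{err}_{\mathcal Q}(\mathsf A)\le\epsilon\}\ \asymp\ \Phi(\epsilon).$$
For the upper bound, apply Theorem 1 with target $\epsilon/C$ and use $\Phi(\epsilon/C)\le C^2\Phi(\epsilon)$. The following corollaries also assume $d\ge12N^7$.

**Corollary 1.** *Suppose $K\ge\sigma^2R^3/(H^2B^2)$ and $S\ge1024$. Every linear algorithm satisfies*
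$$\mathrm{err}_{\mathcal Q}\le\frac1S\cdot\frac{\sigma B}{\sqrt{KR}}\quad\Longrightarrow\quad\mathrm{err}_{\mathcal F}\ge2^{-24}S\cdot\frac{\sigma B}{\sqrt{KR}}.$$

A full statistical speedup on quadratics means $S\asymp\sqrt M$. A linear algorithm that achieves it is worse on $\mathcal F$, by a factor of order $\sqrt M$, than both a single machine and the algorithm of Theorem 2.

**Comparison with local and minibatch SGD.** Let $H=B=\sigma=1$ and $M=KR$. Local SGD then guarantees $O(1/(KR))$ on $\mathcal Q$, and minibatch SGD guarantees $O(1/R)$ on $\mathcal F$ [1].

**Corollary 2.** *In this scaling, let $K=\lceil R^p\rceil$ for fixed $p\ge0$, and let $R\to\infty$. Linear algorithms with both guarantees exist if and only if $p\le3/2$.*

The obstruction thus appears at large $K$, where [1] shows that local SGD beats minibatch SGD on each class separately.

**Another reading: skipped communication.** On a noiseless instance, the local version of a serial algorithm behaves identically however often the machines average. Theorem 3 therefore also applies to a serial linear update algorithm that achieves error $\epsilon$ with communication after every step, and is then run unchanged with only $R$ rounds.

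## 6 Future work

Several gaps remain. The tight lower bound uses noise that depends on the query, and our bound for additive noise replaces $\sigma$ by $\sigma/\sqrt R$. We have not determined the trade-off in fixed dimension or under strong convexity, and our upper bounds assume $R\ge3$.

Like the quadratic guarantee of [1], our upper bounds rely on the variance bound far from the origin. It would be useful to know what happens when the variance grows with $\|x\|$. Finally, Theorem 3 shows that some nonlinearity is needed to get both rates. Do the nonlinearities already common in practice, such as clipping the averaged update, suffice?

## A Proofs from Section 3

Call a run *admissible* if $W\le B^2/(100\epsilon_{\mathrm{MB}})$ in minibatch mode, or $W\le B^2/(100\epsilon_{\mathrm Q})$ in local mode. Let $V=\sigma^2/N$ if the run is in minibatch mode or $F$ is quadratic, and let $V=\sigma^2/T$ otherwise. The next lemma combines the standard analysis of AC-SA with the averaging arguments of [1].

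**Lemma 1.** *Consider an admissible run on $\phi=F+\langle\ell,\cdot\rangle$ from $x_0$. Fix any point $u$, and let*
$$\Delta^2=\|x_0-u\|^2+W^2\big(V+\|\nabla\phi(u)\|^2\big).$$
*Then:*

*(i) $\mathbb E\phi(\bar y_n)\le\phi(u)+\|x_0-u\|^2/(2W)+10WV$.*

*(ii) $\mathbb E\|\xi-u\|^2\le40\Delta^2$ for every fixed convex combination $\xi$ of $\bar q_0,\dots,\bar q_n$. This includes every $\bar x_t$ and $\bar y_t$.*

*(iii) $\mathbb E[\phi(\bar y_n)-\phi(u)-\langle\nabla\phi(u),\bar y_n-u\rangle]\le20\Delta^2/W$.*

*Proof.* Since $\lfloor R/3\rfloor\ge R/5$, admissibility gives $W\le n^2/(4H)$, and hence $Hw_t^2\le W_t$. Also $\sum_tw_t^2\le2W^2/n$.

Consider one step of (2) with gradient variance at most $s^2$, and write $\nabla_t=\nabla\phi(x_t)$. We have $y_t-x_t=-w_t^2g_t/W_t$. Smoothness, convexity and expansion of the square give, respectively,
$$W_t\phi(y_t)\le W_t\phi(x_t)-w_t^2\langle\nabla_t,g_t\rangle+\tfrac12w_t^2\|g_t\|^2,$$
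$$W_t\phi(x_t)\le W_{t-1}\phi(y_{t-1})+w_t\phi(u)+w_t\langle\nabla_t,q_{t-1}-u\rangle,$$
$$\tfrac12\|q_t-u\|^2=\tfrac12\|q_{t-1}-u\|^2-w_t\langle g_t,q_{t-1}-u\rangle+\tfrac12w_t^2\|g_t\|^2.$$
Adding them shows that $P_t=W_t(\phi(y_t)-\phi(u))+\frac12\|q_t-u\|^2$ increases in expectation by at most $w_t^2s^2$. We apply this in three ways.

- In minibatch mode, $s^2=\sigma^2/(MK)$.
- In local mode, the bound holds on each machine with $s^2=\sigma^2$. Since $P_t$ is convex in $(y_t,q_t)$, averaging does not increase its mean over machines.
- In local mode with quadratic $F$, the averages themselves follow (2). The vector $\bar g_t$ is unbiased for $\nabla\phi(\bar x_t)$, with $s^2=\sigma^2/M$.

In each case $s^2/n\le5V$. Using Jensen's inequality in the second case, we get for every $t$
$$\mathbb E\Big[W_t(\phi(\bar y_t)-\phi(u))+\tfrac12\|\bar q_t-u\|^2\Big]\le\tfrac12\|x_0-u\|^2+10W^2V.\tag{5}$$
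This proves (i).

Let $\rho^2=\max_t\mathbb E\|\bar q_t-u\|^2$, which is finite. Let $b_t\ge0$ be the left side of (iii) with $t$ in place of $n$. Since $\mathbb E\|\bar y_t-u\|\le\rho$, (5) gives
$$W_tb_t+\tfrac12\mathbb E\|\bar q_t-u\|^2\le\tfrac12\|x_0-u\|^2+10W^2V+W\|\nabla\phi(u)\|\rho\le10\Delta^2+\tfrac14\rho^2.$$
Dropping $W_tb_t$ and maximizing over $t$ gives $\rho^2\le40\Delta^2$, which proves (ii). Taking $t=n$ then proves (iii). ∎

**Proof of Theorem 1.** Every run has $W\le B^2/(100\epsilon)$, and every minibatch run has $W=B^2/(100\epsilon_{\mathrm{MB}})$. So all runs are admissible. We apply Lemma 1 to each run conditionally on the earlier ones. We use $\sigma^2B^2/N\le\epsilon^2$ and $\sigma^2B^2/T=\epsilon_{\mathrm{SM}}^2$ throughout.

*First run.* In either mode $VB^2\le\epsilon_0^2$, so $\Delta^2\le2B^2$ for $u=x^*$. Since $\hat g=-\bar q_n/W$, part (ii) gives
$$\mathbb E\|x^{(1)}-x^*\|^2\lesssim B^2,\qquad\mathbb E\|\hat g\|^2\lesssim\epsilon_0^2/B^2.\tag{6}$$
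If $F$ is quadratic, then
$$e:=\hat g-\nabla F(x^{(1)})=\frac1W\sum_tw_t\big(\bar g_t-\nabla F(\bar x_t)\big).$$
The summands are martingale differences, so $\mathbb E\|e\|^2\le10\sigma^2/N$.

*Quadratic objectives.* In the second run take $u=x^{(1)}+\Lambda(x^*-x^{(1)})$. Because $\nabla F$ is affine and vanishes at $x^*$, we have $\nabla F(u)=(1-\Lambda)\nabla F(x^{(1)})$. Therefore
$$\nabla\phi(u)=(\Lambda-1)e,\qquad y-u=\Lambda(x^{(2)}-x^*).$$
The expression inside the expectation in (iii) equals $\frac12(y-u)^\top\nabla^2F\,(y-u)=\Lambda^2(F(x^{(2)})-F^*)$. Dividing by $\Lambda^2$ gives
$$\mathbb EF(x^{(2)})-F^*\lesssim\frac{B^2}W+\frac{W\sigma^2}N\lesssim\epsilon.$$
In the third run, part (i) with $u=x^{(2)}$ shows that the expected error grows by at most $10W\sigma^2/N\le\epsilon/10$.

*General objectives.* In the second run take $u=x^*$, so that $\nabla\phi(u)=(\Lambda-1)\hat g$. By (ii), (6) and $\Lambda\epsilon_0=\epsilon_{\mathrm{SM}}$,
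$$\mathbb E\|y-x^*\|^2\lesssim B^2+\frac{B^2}{\epsilon^2}\big(\epsilon_{\mathrm{SM}}^2+\Lambda^2\epsilon_0^2\big)\lesssim\Lambda^2G^2B^2.$$
Since $x^{(2)}-x^*=(1-1/\Lambda)(x^{(1)}-x^*)+(y-x^*)/\Lambda$, it follows that $\mathbb E\|x^{(2)}-x^*\|^2\lesssim G^2B^2$.

By (i) with $u=x^*$, the third run has error $O(G^2B^2/W+WV)$. In minibatch mode this is $O(G^2\epsilon_{\mathrm{MB}}+\epsilon^2/\epsilon_{\mathrm{MB}})=O(G^2\epsilon_{\mathrm{MB}})$. In local mode it is $O(G\epsilon_{\mathrm{SM}})$. The algorithm picks the smaller of the two, which is $O(\Phi(\epsilon))$ by (1). ∎

## B Proof of Theorem 2

We use the following guarantee [4, Corollary 1]. For an $H$-smooth convex function with gradient variance at most $\sigma^2$, $n$ steps of projected AC-SA on a ball of radius $\rho$ return a point of the ball. Its expected suboptimality over the ball is $O(H\rho^2/n^2+\sigma\rho/\sqrt n)$.

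Let $\Lambda=\sqrt M$. The algorithm has three phases of $\lfloor R/3\rfloor$ rounds each.

1. Make all queries at $0$, and let $\hat g$ be the average response.
2. On one machine, run projected AC-SA on $\phi=F+(\Lambda-1)\langle\hat g,\cdot\rangle$ over $\{\|x\|\le\Lambda B\}$. Divide its output by $\Lambda$ to get $x^{(2)}$.
3. Run (2) on $F$ from $x^{(2)}$ with $W=B^2/(100(\epsilon_{\mathrm Q}+\epsilon_0))$. Use minibatch mode if $\epsilon_{\mathrm{MB}}\le\epsilon_{\mathrm{SM}}$ and local mode otherwise.

The last run is admissible and has $VB^2\le(\epsilon_{\mathrm Q}+\epsilon_0)^2$. Since $\|x^{(2)}-x^*\|\le2B$, Lemma 1(i) gives $\mathrm{err}_{\mathcal F}\lesssim\epsilon_{\mathrm Q}+\epsilon_0$.

Now let $F$ be quadratic and put $e=\hat g-\nabla F(0)$, so that $\mathbb E\|e\|^2\le5\sigma^2/N$. Expanding gives
$$\Lambda^{-2}\big(\phi(\Lambda x)-\phi(0)\big)=F(x)-F(0)+(1-1/\Lambda)\langle e,x\rangle.$$
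The point $\Lambda x^*$ is feasible in phase 2, so
$$\mathbb EF(x^{(2)})-F^*\lesssim\frac{HB^2}{T^2}+\frac{\sigma B}{\Lambda\sqrt T}+B\,\mathbb E\|e\|\lesssim\epsilon_{\mathrm Q}.$$
By Lemma 1(i) with $u=x^{(2)}$, phase 3 adds at most $10W\sigma^2/N\le\epsilon_{\mathrm Q}/10$. ∎

## C Proofs from Section 5

We first reduce to scalar algorithms. The following is a real version of the construction of quantum codes in [18, Theorems 3 and 4].

**Lemma 2.** *Let $L_1,\dots,L_m\in\mathbb R^{d\times d}$ with $d\ge6nm^2$. There is a $U\in\mathbb R^{d\times n}$ with orthonormal columns such that every $U^\top L_jU$ is a multiple of the identity.*

*Proof.* Choose $k=n(m+1)$ unit vectors $a_1,\dots,a_k$ in turn. Take each $a_i$ orthogonal to $a_l$, $L_ja_l$ and $L_j^\top a_l$ for all $l<i$ and all $j$. This is possible because $k(2m+1)\le d$.

Tverberg's theorem [19] says that any family of at least $(n-1)(m+1)+1$ points in $\mathbb R^m$ can be partitioned into $n$ parts whose convex hulls share a point. Apply it to the points $p_i=(a_i^\top L_ja_i)_{j\le m}$. We obtain parts $I_1,\dots,I_n$, and convex weights $t_i$ on each part, such that $\sum_{i\in I_l}t_ip_i$ does not depend on $l$. Let column $l$ of $U$ be $\sum_{i\in I_l}\sqrt{t_i}\,a_i$. ∎

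Set $D=N^2$ and $n=R(D+1)\le2N^3$. A linear algorithm has at most $N^2$ matrices, so Lemma 2 applies when $d\ge12N^7$.

An instance $f$ on $\mathbb R^n$ lifts to $f(U^\top x;z)$ on $\mathbb R^d$. The lift preserves membership in $\mathcal F$ and $\mathcal Q$, and it preserves noiseless and additive oracles. Seen through $U^\top$, the algorithm acts on lifted instances as a scalar algorithm with the same errors. We may therefore assume that the algorithm is scalar and works in $\mathbb R^n$.

**Lemma 3.** *The function $\psi$ in (4) is convex and $h$-smooth. Its gradient $(\alpha,\beta)$ at $(s,v)$ satisfies:*

*(i) $|\alpha|+\|\beta\|\le\kappa$, and $\beta$ is a multiple of $v$;*

*(ii) $\alpha=0$ whenever $2|s|\le\|v\|$;*

*(iii) $(\alpha,\beta)=(hs/2,0)$ whenever $v=0$ and $h|s|/2\le\kappa$.*

*Proof.* The penalty in (4) equals $\big(\alpha^2+\|\beta\|^2+(|\alpha|+\|\beta\|)^2\big)/(2h)$, which is $(1/h)$-strongly convex. Hence $\psi$ is convex and $h$-smooth, and its gradient is the unique maximizer.

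At the maximizer, $\beta$ is aligned with $v$, and $\beta=0$ if $v=0$. This gives (i) and (iii).

For (ii), note that $(a,b)=(|\alpha|,\|\beta\|)$ maximizes $a|s|+b\|v\|-(a^2+ab+b^2)/h$ over $a,b\ge0$ with $a+b\le\kappa$. Suppose $2|s|\le\|v\|$ and $a>0$. Then $(0,b+a/2)$ is feasible, has a linear part at least as large, and has a strictly smaller penalty. This is a contradiction. ∎

**The oracles.** We prove both parts of Theorem 3 together. Let $\sigma_0=\sigma$ for the first part and $\sigma_0=\sigma/\sqrt R$ for the second. In what follows, $\epsilon_{\mathrm{SM}}$, $\epsilon_0$, $G$ and $\Phi$ are computed with $\sigma_0$.

Let $z$ be uniform on $\{\pm\sigma_0e_1,\dots,\pm\sigma_0e_D\}$. Let $E_iz$ be the vector with $z$ in position $v_i$ and zeros elsewhere. Let $J(x)$ be the index of the last nonzero block of $\nabla F_0(x)$, with $J(x)=1$ if there is none. The oracles for the two parts return
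$$\text{(a)}\quad\nabla F(x)+E_{J(x)}z,\qquad\qquad\text{(b)}\quad\nabla F(x)+\sum_{i=1}^RE_iz.$$
In both, the noise has mean zero and norm $\sigma$. Oracle (b) is additive.

To realize (a) as the gradient of a sample loss, note that the algorithm can reach only a finite set $X$ of query points under (a). Choose $\rho>0$ so that the balls of radius $\rho$ around these points are disjoint, and put
$$f(x;z)=F(x)+\sum_{p\in X}\langle E_{J(p)}z,\,x-p\rangle\,\big[1-\|x-p\|^2/\rho^2\big]_+^2.$$
Then $f(\cdot\,;z)$ is continuously differentiable, $\mathbb Ef=F$, and $\nabla f$ agrees with (a) on $X$.

Inside the ball around $p$, let $t=\|x-p\|^2/\rho^2$. There $\nabla f-\nabla F$ is $E_{J(p)}z$ multiplied by a symmetric matrix with eigenvalues $(1-t)^2$ and $(1-t)(1-5t)$. Both lie in $[-1,1]$, so the variance is at most $\sigma^2$ everywhere.

**The parameters.** Set
$$\delta=\frac{\epsilon_0}8,\qquad h=\frac{\delta R^2}{B^2},\qquad\gamma=\frac{\delta\sqrt R}{2B},\qquad\kappa=\frac{\sigma_0}{3\sqrt K},\qquad\lambda=\frac{8\epsilon}{B^2}.$$
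Then $h\le H/8$ and $\lambda\le H/2$, and
$$\frac\kappa{2\gamma}=\frac{\epsilon_{\mathrm{SM}}}{3\delta}\ge1,\qquad\frac{4R\gamma^2}h=\delta,\qquad\frac{\gamma^2}{2\lambda R}=\frac{\delta^2}{64\epsilon}.\tag{7}$$
The map $x\mapsto(u_i-u_{i+1},v_i)_{i\le R}$ has norm at most $2$. So $F$ is convex with smoothness at most $\lambda+4h\le H$.

Write $(\alpha_i,\beta_i)=\nabla\psi(u_i-u_{i+1},v_i)$ and $\alpha_0=\gamma$. Then
$$\text{block $i$ of }\nabla F_0(x)\text{ is }(\alpha_i-\alpha_{i-1},\ \beta_i).\tag{8}$$
By Lemma 3(iii), $F_0$ is minimized at the point $x^\circ$ with $v_i=0$ and $u_i=2\gamma(R+1-i)/h$. It has $\|x^\circ\|^2\le4\gamma^2R^3/h^2=B^2$. The inequalities $F(x^*)\le F(x^\circ)$ and $F_0(x^\circ)\le F_0(x^*)$ give $\|x^*\|\le\|x^\circ\|$. Hence the instance belongs to $\mathcal F$.

Let $\mathcal E$ be the event that the $N$ samples $z_j$ are pairwise orthogonal. Its probability is at least $1-\binom N2/D\ge1/2$.

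**Lemma 4.** *On $\mathcal E$, every query $x_j$ in round $r$ has $\alpha_l=0$ for all $l\ge r$. Under oracle (a), it also has $J(x_j)\le r$.*

*Proof.* Let $\tilde g_i=g_i-\lambda x_i$, which is $\nabla F_0(x_i)$ plus noise. Since $\prec$ is transitive, induction shows that $x_j=\sum_{i\prec j}c_i\tilde g_i$ for some scalars $c_i$ depending on $j$. By Lemma 3(i) and induction, every $v$ part of $\tilde g_i$ lies in the span of $z_i$ and the samples preceding it.

Assume the lemma for all $i\prec j$, and let $j$ be in round $r$. By (8), if $i\prec j$ is in round $r'$, then the $u$ parts of $\tilde g_i$ vanish beyond block $r'$. So $u_l=0$ at $x_j$ for $l>r$, and Lemma 3(ii) gives $\alpha_l=0$ for $l>r$.

It remains to treat $\alpha_r$. Let $I$ be the set of calls $i\prec j$ in round $r$ whose noise was added to $v_r$. They are all on the same machine, so $|I|\le K$.

Under (b), there are no other calls $i\prec j$ in round $r$. Under (a), any other such call has $J(x_i)<r$, so block $r$ of $\tilde g_i$ is zero.

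For $i\in I$, block $r$ of $\tilde g_i$ is $(-\alpha_{r-1},\beta_r+z_i)$, where $|\alpha_{r-1}|\le\kappa$ and $\|\beta_r\|\le\kappa$. Calls from earlier rounds contribute nothing to $u_r$. On $\mathcal E$, their contribution to $v_r$ is orthogonal to $\mathrm{span}\{z_i:i\in I\}$. Projecting $v_r$ onto this span, we find that at $x_j$
$$|u_r|\le\kappa\sum_{i\in I}|c_i|,\qquad\|v_r\|\ge\sigma_0\Big(\sum_{i\in I}c_i^2\Big)^{1/2}-\kappa\sum_{i\in I}|c_i|\ge2\kappa\sum_{i\in I}|c_i|.$$
The last step uses Cauchy–Schwarz and $\sigma_0=3\kappa\sqrt K$. Since $u_{r+1}=0$, Lemma 3(ii) gives $\alpha_r=0$.

Under (a), every $\tilde g_i$ with $i\prec j$ vanishes beyond block $r$, and hence so does $x_j$. Thus $\beta_l=0$ for $l>r$, and (8) gives $J(x_j)\le r$. ∎

**Proof of Theorem 3.** On the noiseless one-dimensional quadratic $\frac\lambda2(t-t^*)^2$, the algorithm outputs $\theta t^*$ for some $\theta$ that does not depend on $t^*$. The hypothesis, applied to $\frac\lambda2\|x-Be_1\|^2$, gives $\frac\lambda2(1-\theta)^2B^2\le\epsilon$. Hence $\theta\ge1/2$.

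Now run the algorithm on (3), and let $\mu(x)=\sum_iu_i$. On $\mathcal E$, Lemma 4 gives $\alpha_R=0$ at every query. The $u$ parts of (8) telescope, and the noise has no $u$ part, so
$$\mu(g_j)=\lambda\mu(x_j)-\gamma\qquad\text{for every call }j.$$
Because the algorithm is scalar, the numbers $\mu(x_j)$ are exactly its queries on the one-dimensional quadratic with $t^*=\gamma/\lambda$. Therefore, on $\mathcal E$,
$$\mu(\hat x)=\theta\gamma/\lambda\ge\gamma/(2\lambda).$$

We show that any point with this much mass has a large objective value. Let
$$\Gamma=\min\left\{\frac\delta{128\epsilon},\ \frac{\epsilon_{\mathrm{SM}}}{3\delta}\right\}.$$
The assumption $\epsilon\le\epsilon_0/1024$ and (7) give $\Gamma\ge1$ and $2\Gamma\gamma\le\kappa$. In the maximum (4) for link $i$, we may thus choose $\beta=0$ and $\alpha=\gamma+\Gamma\gamma i/R\le2\Gamma\gamma$.

With $s_i=u_i-u_{i+1}$, we have $\sum_is_i=u_1$ and $\sum_iis_i=\mu(x)$. On $\mathcal E$, these identities and (7) give
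$$F(\hat x)\ge F_0(\hat x)\ge\frac{\Gamma\gamma}R\mu(\hat x)-\frac{4R\Gamma^2\gamma^2}h\ge\frac{\Gamma\delta^2}{64\epsilon}-\Gamma^2\delta\ge\frac{\Gamma\delta^2}{128\epsilon}.$$
Finally, $F^*\le F(0)=0$ and $\mathbb P(\mathcal E)\ge1/2$. By (1),
$$\mathbb EF(\hat x)-F^*\ge\frac{\Gamma\delta^2}{256\epsilon}\ge2^{-24}\min\{G^2\epsilon_0,\,G\epsilon_{\mathrm{SM}}\}=2^{-24}\Phi(\epsilon).\qquad∎$$

**Proof of Corollary 1.** The condition on $K$ says that $\epsilon_{\mathrm{SM}}\le\epsilon_{\mathrm{MB}}$. Apply Theorem 3 with $\epsilon=\epsilon_{\mathrm{SM}}/S$, for which $\Phi(\epsilon)=S\epsilon_{\mathrm{SM}}$. ∎

**Proof of Corollary 2.** Here $\epsilon_{\mathrm Q}\le2/T$, $\epsilon_{\mathrm{MB}}=R^{-2}$ and $\epsilon_{\mathrm{SM}}=T^{-1/2}$.

If $K<2R$, minibatch AC-SA has error $O(R^{-2}+T^{-1})=O(1/T)$ on all of $\mathcal F$.

If $K\ge2R$ and $p\le3/2$, apply Theorem 1 with $\epsilon=2/T$. Then $\Phi(\epsilon)\le K^2/(4R^4)=O(1/R)$.

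If $p>3/2$, suppose $\mathrm{err}_{\mathcal Q}\le C/T$ for a constant $C\ge1$. For large $R$ we have $C/T\le\epsilon_0/1024$, and Theorem 3 gives
$$R\cdot\mathrm{err}_{\mathcal F}\ge2^{-24}C^{-2}\min\left\{\frac{K^2}{R^3},\ \sqrt{\frac KR},\ R\right\}\to\infty.\qquad∎$$
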